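\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\N{{\mathcal N}}
\def\sM{{\mathsf{sENSR}}}
\def\var{{\mathsf{var}}}
\def\mmse{{\mathsf{mmse}}}
\def\dd{\,\mathrm{d}}

\begin{document}
\title{Almost Perfect Privacy from an Elementary MMSE Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the largest amount of information $g_\eps(X,Y)$ that an additive Gaussian channel can convey about $Y$ while leaking at most $\eps$ about a private variable $X$. Asoodeh, Alajaji and Linder expanded $g_\eps(X,Y)$ to second order at $\eps=0$ and related it to an estimation-theoretic privacy-utility tradeoff. We derive both results from one explicit lower bound on the minimum mean-squared error (MMSE), obtained from Bayes' rule and the Cauchy--Schwarz inequality. The MMSE is never differentiated. The expansion is proved when $Y$ has a finite fourth moment, whereas the original argument uses all moments, and we show that no lower moment suffices. The estimation bound is proved under finite variance alone, without the original assumptions that $X$ is Gaussian and that $Y$ is generated by additive noise.
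\end{abstract}

\section{Introduction}

A user who releases data $Y$ in return for a service also reveals something about any private data $X$ correlated with it. A simple protection is to add noise and release only
\[
Z_\gamma:=\sqrt{\gamma}\,Y+N,
\]
where $N\sim\N(0,1)$ is independent of $(X,Y)$. The signal-to-noise ratio (SNR) $\gamma\ge0$ then controls both utility and leakage.

Two measures of this tradeoff have been proposed. The \emph{rate-privacy function} of Asoodeh et al.\ \cite{extraction} is
\begin{equation}\label{defg}
g_\eps(X,Y):=\sup\{I(Y;Z_\gamma):\gamma\ge0,\ I(X;Z_\gamma)\le\eps\}.
\end{equation}
The second measure \cite{aware} uses $\mmse(U|V):=\E[\var(U|V)]$. Call $\gamma$ \emph{$\eps$-private} if
\begin{equation}\label{private}
\mmse(f(X)|Z_\gamma)\ge(1-\eps)\var(f(X))
\end{equation}
for every Borel function $f$ with $\var(f(X))<\infty$. The \emph{estimation noise-to-signal ratio} $\sM_\eps(X,Y)$ is the infimum of $\mmse(Y|Z_\gamma)/\var(Y)$ over all $\eps$-private $\gamma$.

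Asoodeh, Alajaji and Linder \cite{source} obtained two main results for small $\eps$. The first \cite[Corollary 2]{source} is the expansion, in nats,
\begin{equation}\label{expansion}
g_\eps(X,Y)=\frac{\eps}{\eta^2}+\Delta(X,Y)\eps^2+o(\eps^2),
\end{equation}
where
\[
\eta^2:=\frac{\var(\E[Y|X])}{\var(Y)},\qquad
\Delta(X,Y):=\frac1{\eta^4}\left(\frac{\var^2(Y)-\E[\var^2(Y|X)]}{\eta^2\,\var^2(Y)}-1\right).
\]
Their proof differentiates $g_\eps$ twice. It relies on the smoothness of the MMSE at zero SNR and on the formula for its derivative, which Guo et al.\ \cite{GWSV} establish by means of Hermite polynomials, posterior moment estimates and an incremental channel. No moment condition appears in the statement of \eqref{expansion} in \cite{source}, but the proof invokes \cite[Corollary 1]{source}, which assumes that all moments of $Y$ are finite.

The second result \cite[Theorem 4]{source} concerns Gaussian $X$ and $Y=aX+M$, where $a>0$ and $M$ is independent noise with a density and finite variance. It states that for small $\eps$, with information measured in bits,
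\begin{equation}\label{original}
\sM_\eps(X,Y)\ge2^{-D(Y)}\,2^{-2g_{\eps+o(\eps)}(X,Y)}.
\end{equation}
Here $D(Y)$ is the Kullback--Leibler divergence of the law of $Y$ from the Gaussian law with the same mean and variance. The proof combines the Shannon lower bound, a decomposition of mutual information, two weak-signal entropy asymptotics and a truncation argument.

Asoodeh et al.\ \cite[Lemma 2]{efficiency} later gave a small-$\eps$ lower bound on $\sM_\eps$ for general pairs with a density, and inequality \eqref{linear} below is a bound of that kind. Second-order expansions of mutual information at low SNR were obtained by Prelov and Verd\'u \cite{PV}, and the corresponding MMSE expansion appears in \cite{GSV,GWSV}. A recent entropy estimate for Gaussian convolutions in a fourth-moment setting \cite{SGLD} again starts from the derivative formula for the MMSE. Lower bounds on the MMSE of a different type, based on the Poincar\'e inequality, are given in \cite{ZDC}.

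\subsection{Contributions}

We replace the regularity theory and the entropy asymptotics by a closed-form lower bound on the MMSE (Lemma~\ref{bound}). It agrees with the error of the best linear estimator to first order in $\gamma$, so the low-SNR expansion follows by dominated convergence, with or without side information (Lemma~\ref{low}). The coefficients of that expansion are known; the contribution is the short route to them.

From this we obtain \eqref{expansion} whenever $\E[Y^4]<\infty$ (Theorem~\ref{main}). This covers every case reached by the proof in \cite{source}. Some such hypothesis is needed: for each $p<4$, \eqref{expansion} fails for a pair with a joint density and $\E|Y|^p<\infty$ (Example~\ref{heavy}). We then prove \eqref{original}, in a stronger form and with no added hypothesis (Theorem~\ref{ensr}). No result of \cite{source} is used.

\subsection{Preliminaries}

Information is measured in nats unless stated otherwise. Throughout, $X$ and $Y$ are real random variables with $0<\var(Y)<\infty$ and $\eta^2>0$, as is needed for \eqref{expansion} to make sense. Densities are not required. Shifting or rescaling $Y$ only shifts $Z_\gamma$ or reparametrizes $\gamma$, so we normalize
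\[
\E[Y]=0,\qquad\var(Y)=1,\qquad\text{and hence}\qquad\E[\var(Y|X)]=1-\eta^2.
\]
Write $m(\gamma):=\mmse(Y|Z_\gamma)$ and $m_X(\gamma):=\mmse(Y|Z_\gamma,X)$, so that $0\le m_X\le m\le1$. Comparison with the best affine estimator gives
\begin{equation}\label{affine}
\mmse(U|V)\le\var(U)-\frac{\mathsf{cov}^2(U,V)}{\var(V)}.
\end{equation}

The only external result needed for the two theorems is the I-MMSE formula of Guo, Shamai and Verd\'u \cite[Theorem 1]{GSV}: for every input $Y$ of finite variance,
\begin{equation}\label{IY}
I(Y;Z_\gamma)=\frac12\int_0^\gamma\mmse(Y|Z_t)\dd t.
\end{equation}
Apply it also to the law of $Y$ given $X=x$ and average over $x$. The chain rule $I(X;Z_\gamma)=I(Y;Z_\gamma)-I(Y;Z_\gamma|X)$ then gives, as in \cite{GSV,source},
\begin{equation}\label{IX}
I(X;Z_\gamma)=\frac12\int_0^\gamma[m(t)-m_X(t)]\dd t.
\end{equation}

\section{Rate-Privacy Function Near Perfect Privacy}

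We begin with the inequality on which both theorems rest.

\begin{lemma}\label{bound}
Let $U$ have mean zero and variance $v<\infty$, and let $Z=\sqrt\gamma\,U+N$ with $N\sim\N(0,1)$ independent of $U$. Let $U'$ be an independent copy of $U$, and put $A=(U-U')/2$ and $B=(U+U')/2$. Then for every $\gamma\ge0$,
\begin{equation}\label{sandwich}
2\,\E\left[A^2e^{-\gamma A^2}\left(1+\frac{\gamma B^2}{1+\gamma v}\right)\right]\le\mmse(U|Z)\le\frac{v}{1+\gamma v}.
\end{equation}
\end{lemma}

\begin{proof}
The upper bound is \eqref{affine}. Let $\varphi$ be the standard Gaussian density and let $p(z)=\E[\varphi(z-\sqrt\gamma\,U)]>0$ be the density of $Z$. A variance is half the mean squared difference of two independent samples, so Bayes' rule gives
\begin{align*}
\var(U|Z=z)&=\frac{\E\left[(U-U')^2\varphi(z-\sqrt\gamma\,U)\,\varphi(z-\sqrt\gamma\,U')\right]}{2p^2(z)}\\
&\stackrel{(a)}{=}\frac{2\,\E\big[A^2e^{-\gamma A^2}\varphi^2(z-\sqrt\gamma\,B)\big]}{p^2(z)},
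\end{align*}
where $(a)$ follows on substituting $U=B+A$ and $U'=B-A$. Integrating against $p$, we get
\begin{equation}\label{identity}
\mmse(U|Z)=2\,\E\left[A^2e^{-\gamma A^2}\int\frac{\varphi^2(z-\sqrt\gamma\,B)}{p(z)}\dd z\right].
\end{equation}
For fixed real $b$, the ratio $r(z)=\varphi(z-b)/p(z)$ satisfies $\E[r(Z)]=1$ and $\E[Zr(Z)]=b$. Since $Z$ has mean zero and variance $1+\gamma v$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{HCR}
\int\frac{\varphi^2(z-b)}{p(z)}\dd z=1+\var(r(Z))\ge1+\frac{b^2}{1+\gamma v}.
\end{equation}
Inserting \eqref{HCR} with $b=\sqrt\gamma\,B$ into \eqref{identity} proves the lower bound. \qed
\end{proof}

The ingredients are classical: $e^{-\gamma A^2}$ is the squared Bhattacharyya coefficient of two Gaussian densities, and \eqref{HCR} is the Hammersley--Chapman--Robbins argument \cite{Ham,CR}. The next lemma shows that the two sides of \eqref{sandwich} have the same slope at zero.

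\begin{lemma}\label{low}
Let $W$ be either $X$ or a constant, and put $V=\var(Y|W)$. Then $\mmse(Y|Z_\gamma,W)\to\E[V]$ as $\gamma\downarrow0$. If $\E[Y^4]<\infty$, then
\[
\mmse(Y|Z_\gamma,W)=\E[V]-\gamma\,\E[V^2]+o(\gamma).
\]
\end{lemma}

\begin{proof}
Let $U=Y-\E[Y|W]$, let $U'$ be a conditionally independent copy of $U$ given $W$, and define $A$ and $B$ as before. Applying Lemma~\ref{bound} given $W$ and averaging, we have
\[
2\,\E\left[A^2e^{-\gamma A^2}\left(1+\frac{\gamma B^2}{1+\gamma V}\right)\right]\le\mmse(Y|Z_\gamma,W)\le\E\left[\frac V{1+\gamma V}\right].
\]
The right side is at most $\E[V]$, and the left side is at least $2\E[A^2e^{-\gamma A^2}]$, which tends to $2\E[A^2]=\E[V]$. This proves the first claim. Subtracting $\E[V]$ and dividing by $\gamma$ gives
\begin{align*}
2\,\E\left[A^2\,\frac{e^{-\gamma A^2}-1}{\gamma}+\frac{A^2B^2e^{-\gamma A^2}}{1+\gamma V}\right]
&\le\frac{\mmse(Y|Z_\gamma,W)-\E[V]}{\gamma}\\
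&\le-\E\left[\frac{V^2}{1+\gamma V}\right].
\end{align*}
The two integrands are bounded in absolute value by $A^4+A^2B^2$ and $V^2$, which are integrable when $\E[Y^4]<\infty$. So the upper bound tends to $-\E[V^2]$, and the lower bound tends to
\[
2\,\E[A^2(B^2-A^2)]=\tfrac12\,\E[(U-U')^2UU']\stackrel{(a)}{=}-\E[V^2],
\]
where $(a)$ holds because, given $W$, the variables $U$ and $U'$ are independent with mean zero and variance $V$. \qed
\end{proof}

We can now expand the rate-privacy function.

\begin{theorem}\label{main}
As $\eps\downarrow0$, we have $g_\eps(X,Y)=\eps/\eta^2+o(\eps)$. If $\E[Y^4]<\infty$, then
\[
g_\eps(X,Y)=\frac\eps{\eta^2}+\Delta(X,Y)\eps^2+o(\eps^2).
\]
\end{theorem}

\begin{proof}
By \eqref{IY} and \eqref{IX}, both mutual informations are continuous and nondecreasing in $\gamma$. By Lemma~\ref{low}, $m(t)\to1$ and $m(t)-m_X(t)\to\eta^2>0$ as $t\downarrow0$. Thus $I(X;Z_\gamma)$ is strictly increasing near zero and asymptotic to $\eta^2\gamma/2$. For small $\eps$, the feasible set in \eqref{defg} is therefore an interval $[0,\gamma_\eps]$, where
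\[
I(X;Z_{\gamma_\eps})=\eps,\qquad\gamma_\eps\sim2\eps/\eta^2,\qquad g_\eps(X,Y)=I(Y;Z_{\gamma_\eps}).
\]
Consequently,
\begin{equation}\label{gap}
g_\eps(X,Y)-\frac\eps{\eta^2}=\frac12\int_0^{\gamma_\eps}\left[m(t)-\frac{m(t)-m_X(t)}{\eta^2}\right]\mathrm{d}t.
\end{equation}
The integrand tends to zero with $t$, which proves the first claim.

Now let $\E[Y^4]<\infty$ and put $\kappa=\E[\var^2(Y|X)]$. Lemma~\ref{low} gives $m(t)=1-t+o(t)$ and $m_X(t)=1-\eta^2-\kappa t+o(t)$. The integrand in \eqref{gap} is then
\[
\left(\frac{1-\kappa}{\eta^2}-1\right)t+o(t)=\eta^4\Delta(X,Y)\,t+o(t).
\]
Hence \eqref{gap} equals $\eta^4\Delta(X,Y)\gamma_\eps^2/4+o(\gamma_\eps^2)=\Delta(X,Y)\eps^2+o(\eps^2)$. \qed
\end{proof}

The fourth moment in Theorem~\ref{main} cannot be replaced by any lower one.

\begin{example}\label{heavy}
Fix $2<\alpha<4$. Let $X\sim\N(0,\frac12)$ and $Y=X+M$, where $M$ is an independent Student variable with $\alpha$ degrees of freedom, scaled to have variance $\frac12$. The pair has a joint density, $\E|Y|^p<\infty$ for $0<p<\alpha$, $\eta^2=\frac12$, and $\Delta(X,Y)=2$. Nevertheless, we show in Appendix~\ref{app} that
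\begin{equation}\label{failure}
\lim_{\gamma\downarrow0}\frac{1-m(\gamma)}\gamma=\infty
\qquad\text{and}\qquad
\lim_{\eps\downarrow0}\frac{g_\eps(X,Y)-2\eps}{\eps^2}=-\infty.
\end{equation}
So \eqref{expansion} is false if it is read as a claim about all absolutely continuous pairs of finite variance. The first limit also shows that finite variance does not give the MMSE a finite right derivative at zero, although Propositions 7 and 9 in the arXiv version of \cite{GWSV} state that it does.
\end{example}

\section{Estimation-Theoretic Bound}

We turn to $\sM_\eps(X,Y)$. As in \cite{source}, we bound the $\eps$-private values of $\gamma$ by computing a linear correlation. Once this is done, Lemma~\ref{low} controls the MMSE directly.

\begin{theorem}\label{ensr}
Fix $\theta>0$ and $c>\frac12$. For all sufficiently small $\eps>0$,
\begin{equation}\label{strong}
\sM_\eps(X,Y)\ge e^{-\theta D(Y)}\,e^{-2g_{c\eps}(X,Y)}.
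\end{equation}
If $\E[Y^4]<\infty$, then this also holds with $\theta=0$, and
\begin{equation}\label{linear}
\sM_\eps(X,Y)\ge1-\frac\eps{\eta^2}+o(\eps).
\end{equation}
\end{theorem}

\begin{proof}
The variable $f(X)=\E[Y|X]$ has variance $\eta^2$, and its covariance with $Z_\gamma$ is $\sqrt\gamma\,\eta^2$. By \eqref{private} and \eqref{affine}, every $\eps$-private $\gamma$ satisfies $\gamma\eta^2/(1+\gamma)\le\eps$. Hence, for $\eps<\eta^2$,
\begin{equation}\label{reduction}
\sM_\eps(X,Y)\ge\inf\left\{m(\gamma):0\le\gamma\le\frac{\eps}{\eta^2-\eps}\right\}.
\end{equation}

If $\E[Y^4]<\infty$, then $m(\gamma)=1-\gamma+o(\gamma)$ by Lemma~\ref{low}, and \eqref{reduction} gives \eqref{linear}. By Theorem~\ref{main}, $e^{-2g_{c\eps}(X,Y)}=1-2c\eps/\eta^2+o(\eps)$. Since $2c>1$, we obtain \eqref{strong} with $\theta=0$, and hence with every $\theta\ge0$.

If $\E[Y^4]=\infty$, then $Y$ is not Gaussian, so $D(Y)\in(0,\infty]$. The right side of \eqref{strong} is then at most the constant $e^{-\theta D(Y)}<1$. The left side tends to $1$ by \eqref{reduction} and the first claim of Lemma~\ref{low}. \qed
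\end{proof}

\begin{corollary}
Inequality \eqref{original} holds under the hypotheses of \cite[Theorem 4]{source}, for every choice of the $o(\eps)$ term, including zero.
\end{corollary}

\begin{proof}
Here $\eta^2=a^2\var(X)/\var(Y)>0$. In nats, the right side of \eqref{original} is $e^{-D(Y)}e^{-2g_\delta(X,Y)}$ with $\delta=(\eps+o(\eps))\ln2$. For small $\eps$ we have $\delta\ge0.6\,\eps$, and $g_\delta$ is nondecreasing in $\delta$. Apply Theorem~\ref{ensr} with $\theta=1$ and $c=0.6$. \qed
\end{proof}

The setting of the corollary also shows how far Theorem~\ref{ensr} can be improved.

\begin{example}
Let $X$ be Gaussian and $Y=aX+M$, with $M$ independent of $X$ and $\var(Y)=1$. Gebelein's inequality \cite{Geb} states that $\mmse(f(X)|T)\ge(1-\rho^2)\var(f(X))$ when $(X,T)$ is jointly Gaussian with correlation coefficient $\rho$. Take $T=\sqrt\gamma\,aX+N$, for which $\rho^2\le\gamma\eta^2$. Since $Z_\gamma$ is $T$ plus independent noise, $\gamma=\eps/\eta^2$ is $\eps$-private, and so
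\[
\sM_\eps(X,Y)\le m(\eps/\eta^2)\le\frac1{1+\eps/\eta^2}.
\]
If $\E[M^4]<\infty$, then \eqref{linear} is therefore an equality, and \eqref{strong} with $\theta=0$ fails for every $c<\frac12$. For the pair in Example~\ref{heavy}, \eqref{failure} gives $(1-\sM_\eps)/\eps\to\infty$, while $1-e^{-2g_{c\eps}}=O(\eps)$. Thus finite variance alone does not allow $\theta=0$ for any $c$.
\end{example}

\section{Conclusion}

Writing the posterior variance in terms of two independent copies of the input leads to an explicit MMSE lower bound that is exact to first order at zero SNR. Together with the I-MMSE formula, it yields the second-order expansion of $g_\eps(X,Y)$ under a finite fourth moment, and this order of moment cannot be lowered. The same bound gives the inequality between $\sM_\eps(X,Y)$ and $g_\eps(X,Y)$ for every pair with $\var(Y)<\infty$ and $\eta^2>0$. When the fourth moment is finite, the factor involving $D(Y)$ can be dropped.

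\appendix
\section{Completion of Example~\ref{heavy}}\label{app}

We prove \eqref{failure}; neither theorem depends on it. The Student tail $\Pr(M>y)$ is of exact order $y^{-\alpha}$ as $y\to\infty$. The same is true of $\Pr(Y>y)$, because
\[
\tfrac12\Pr(M>y)\le\Pr(Y>y)\le\Pr(M>y/2)+\Pr(X>y/2).
\]
For small $\gamma>0$, put $t=\ln(1/\gamma)$ and $y=t/\sqrt\gamma$, and let $S$ be the event $\{Z_\gamma>2t\}$. The probability $\Pr(N>t)\le e^{-t^2/2}$ vanishes faster than every power of $\gamma$, so
\[
\Pr(S)\le\Pr(Y>y)+\Pr(N>t)=O(y^{-\alpha}).
\]
The event $S$ contains $\{Y>2y,\ N>0\}$, and on $S\cap\{Y<0\}$ we have $N>2t$. Hence, for some $c_1>0$ and all small $\gamma$,
\[
\E[Y1_S]\ge y\Pr(Y>2y)-\E|Y|\Pr(N>2t)\ge c_1y^{1-\alpha}.
\]
Since $S$ is determined by $Z_\gamma$, the Cauchy--Schwarz inequality gives, for some $c_2>0$,
\[
1-m(\gamma)=\E\big[(\E[Y|Z_\gamma])^2\big]\ge\frac{(\E[Y1_S])^2}{\Pr(S)}\ge c_2\,y^{2-\alpha}=c_2\,\gamma^{\alpha/2-1}t^{2-\alpha}.
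\]
As $\alpha/2-1<1$, the first limit in \eqref{failure} follows. By \eqref{IY}, it implies that $(I(Y;Z_\gamma)-\gamma/2)/\gamma^2\to-\infty$.

Next, $X$ is Gaussian, and the Gaussian law maximizes entropy for a given variance. Together with \eqref{affine}, this gives
\[
I(X;Z_\gamma)\ge\frac12\ln\frac{\var(X)}{\mmse(X|Z_\gamma)}\ge-\frac12\ln\left(1-\frac{\gamma}{2(1+\gamma)}\right)\ge\frac{\gamma-\gamma^2}4.
\]
Let $\gamma_\eps\sim4\eps$ be as in the first part of the proof of Theorem~\ref{main}, which uses only finite variance. Then
\[
g_\eps(X,Y)-2\eps=I(Y;Z_{\gamma_\eps})-2I(X;Z_{\gamma_\eps})\le I(Y;Z_{\gamma_\eps})-\frac{\gamma_\eps}2+\frac{\gamma_\eps^2}2.
\]
Dividing by $\eps^2$ gives the second limit in \eqref{failure}. \qed

\end{document}
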